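# Convex imaging of scatterers on a mesh from one illumination and a nearly linear number of intensity measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single frequency imaging of $M$ point scatterers on a mesh of $K$ points, in the Born approximation, from the intensities produced by one point source. No mask or reference wave is used. We assume that no scatterer carries more than a fixed fraction, below one half, of the energy of the reflectivity vector. For a linear mesh in the Fresnel regime we construct a random array of $M(\log K)^{O(1)}$ receivers at varying ranges, independent of the scene. For each such scene, with high probability, one lifted semidefinite program recovers it exactly up to a global phase. The number of receivers and the sensitivity to noise are optimal up to logarithmic factors. For positive reflectivities the program is that of Chai, Moscoso and Papanicolaou. The result extends to the exact Green's function, a three-dimensional mesh and one planar array, when the mesh size lies in a stated range far above the Fresnel length.

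## 1. Introduction

The simplest experiment in array imaging uses one source, one frequency and receivers that record only intensity. If the scene consists of $M$ point scatterers on a mesh of $K$ points, one would like to reconstruct it stably and in polynomial time from about $M$ receivers, as compressed sensing does when phases are available.

Chai, Moscoso and Papanicolaou [7] observed that the intensities are linear in the matrix $\rho\rho^*$, where $\rho$ is the reflectivity vector. They proposed to minimize the trace over positive semidefinite matrices with nonnegative entries. Their simulations use far fewer receivers than mesh points, and they leave the analysis of noise open. Their recovery theorem rests on a restricted isometry property for matrices of rank two. That property cannot hold with fewer than $K$ receivers, because the matrices $e_1w^T+we_1^T$ form a space of dimension $K$. The compressive regime was therefore left open as well.

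Lifting has since been justified for Gaussian measurements [6], for spherical designs [10, 19] and for diffraction patterns behind random masks [5, 13]. In array imaging, phases can be restored by using several coherent illuminations [23, 24]. These results rely on a diversity of measurements supplied by the experimenter. For free propagation alone there are uniqueness theorems, such as [17, 27]. There are also algorithms for sparse far field data, which use of the order of $M^2$ samples or more [2, 16].

Sparsity brings a second difficulty. With Gaussian measurements, lifted programs that penalize the trace and the $\ell_1$ norm [25] need about $\min(M^2,K)$ data [21, 26]. This quadratic barrier has been avoided with a norm that is not known to be efficiently computable [22]. It has also been avoided with measurement vectors engineered to lie in a low-dimensional subspace [1, 15]. A receiver in free space offers little room for such engineering, since its measurement vector is fixed by its position.

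In this paper we show that the choice of positions is enough. We assume that no scatterer carries more than the fraction $1/2-\gamma$ of $\|\rho\|_{\ell_2}^2$, with $\gamma>0$ fixed. For a linear mesh in the Fresnel approximation, we place $M(\log K)^{O(1)}$ receivers at random in a prescribed pattern. For each such scene, with high probability, the trace program of [7] is exact and robust to noise if the reflectivities are positive. An $\ell_1$ variant does the same for complex reflectivities. The scatterers may occupy any mesh points, and there is no bound on their dynamic range. For exact data the array can consist of $(\log K)^{O(1)}$ uniform linear arrays and one extra receiver. We then transfer the robust result to the geometry of [7], with a planar array, a three-dimensional mesh and the exact Green's function, under the condition (17) on the mesh size. To our knowledge these are the first guarantees with a nearly linear number of data for a lifted program that uses one illumination and free propagation only.

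The results are asymptotic, and the powers of $\log K$ are large. They require the scatterers to lie on the mesh, and the mesh to be coarse compared with the wavelength.

The proof rests on two observations. First, receivers at suitable rational positions see the scene only through a copy of it folded modulo a prime $q\approx M\log K$. This is the arithmetic of the fractional Talbot effect [3]. Free space thus supplies low-dimensional subspaces like those designed in [1, 15], and it hashes the scatterers as sparse Fourier algorithms do [14]. Second, the folded scene is measured in mutually unbiased bases [31]. Such bases control products of four Green's functions, which by itself does not suffice for nearly linear sampling [10]. We show that it does suffice if the field of the true scene has a controlled sixth moment. After a random shift of the receivers, this follows for every scene from the discrete restriction theorem for the parabola [4, 11, 12].

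We borrow several other ideas. Orthogonality of products is combined with higher moments to prove stability of phase retrieval in [8]. Peaked signals are excluded for a similar reason in [18]. Our dual matrix and the threshold $1/2$ come from factor analysis [28]. The sampling arguments follow [19] and the golfing scheme of [9].

The model is described in §2. In §3 we state the convex programs, give a condition for recovery and recall the known results that we need. The array is constructed and the main theorem proved in §4. In §5 we treat the exact Green's function and planar arrays. We close with some open questions.

## 2. Problem description

We write $e(t)=e^{2\pi it}$ and $\mathbb T=\mathbb R/\mathbb Z$. At wavelength $\lambda$ the Green's function is
$$\widehat G_0(\boldsymbol x,\boldsymbol y)=\frac{e(|\boldsymbol x-\boldsymbol y|/\lambda)}{4\pi|\boldsymbol x-\boldsymbol y|}.$$
The mesh points are $\boldsymbol y_0=0,\boldsymbol y_1,\dots,\boldsymbol y_{K-1}$. The reflectivity vector $\rho\in\mathbb C^K$ has unknown support $S$ with $|S|\le M$, where $3\le M\le K$. The source is at $\boldsymbol x_s=(0,0,L)$. We neglect multiple scattering. Up to a known factor, the scattered field at $\boldsymbol x$ is then $\sum_j\rho_j\tilde g_j(\boldsymbol x)$, where
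$$\tilde g_j(\boldsymbol x)=\frac{\widehat G_0(\boldsymbol x_s,\boldsymbol y_j)\,\widehat G_0(\boldsymbol x,\boldsymbol y_j)}{\widehat G_0(\boldsymbol x_s,0)\,\widehat G_0(\boldsymbol x,0)}.\tag{1}$$

Until §5 the mesh is linear, $\boldsymbol y_j=(jh,0,0)$, and $L\ge h^2/(4\lambda)$. The receivers are points $\boldsymbol x=(x,0,z)$ with
$$\frac{h^2}{4\lambda}\le z\le\frac{h^2}{2\lambda},\qquad |x|\le\frac{\lambda z}{2h}.\tag{2}$$
The aperture at range $z$ is $\lambda z/h$, so its cross-range resolution is the mesh size. Taylor expansion of the distances gives
$$\tilde g_j(\boldsymbol x)=e(\alpha j^2+\beta j)+O\Big(\frac{K^4\lambda^2}{h^2}\Big),\qquad \alpha=\frac{h^2}{2\lambda}\Big(\frac1L+\frac1z\Big),\quad\beta=-\frac{hx}{\lambda z}.\tag{3}$$
The *Fresnel model* drops the error term, which we restore in §5. Every $(\alpha,\beta)\in\mathbb T^2$ is attained in the region (2). We therefore identify a receiver with a point of $\mathbb T^2$. It records $|u_\rho(\alpha,\beta)|^2$, where
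$$u_\rho(\alpha,\beta)=\sum_{j=0}^{K-1}\rho_j\,g_j(\alpha,\beta),\qquad g_j(\alpha,\beta)=e(\alpha j^2+\beta j).$$

Fix $0<\gamma<1/2$. We call $\rho\ne0$ *balanced* if
$$\max_j|\rho_j|^2\le(\tfrac12-\gamma)\,\|\rho\|_{\ell_2}^2 .$$
In the Fresnel model no fraction above $1/2$ can be allowed. Indeed, exchanging the reflectivities of two unequal positive scatterers leaves their intensity unchanged on all of $\mathbb T^2$.

For $\Gamma\ge1$ we call $\rho$ *$\Gamma$-diffuse* if $\|u_\rho\|_{L^6(\mathbb T^2)}\le\Gamma\|\rho\|_{\ell_2}$. We will see that every scene is diffuse with a polylogarithmic $\Gamma$.

The letters $c,C$ denote positive constants that depend at most on $\gamma$, unless stated otherwise. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\|X\|_{\ell_1}=\sum_{j,k}|X_{jk}|$. For Hermitian matrices $\langle X,Y\rangle=\operatorname{tr}(XY)$. The matrix $X^\circ$ is $X$ with its diagonal set to zero.

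## 3. Convex imaging with one illumination

Consider receivers numbered $0,\dots,N$, with vectors $g^{(0)},\dots,g^{(N)}$. Define
$$\mathcal L(X)_n=\sum_{j,k}g^{(n)}_jX_{jk}\overline{g^{(n)}_k},\qquad X_0=\rho\rho^*,$$
so that the noiseless intensities are $\mathcal L(X_0)$. Receiver $0$ will be at $(\alpha,\beta)=(0,0)$, where the intensity can be $M$ times its mean. We therefore measure data in the norm
$$\|b\|_D=\frac{|b_0|}{M}+\frac1N\sum_{n=1}^N|b_n|\le2\max_n|b_n| .$$
The recorded vector $b$ satisfies $\|b-\mathcal L(X_0)\|_D\le\varepsilon$, and the noise is otherwise arbitrary.

For $\rho\ge0$ we solve
$$\min\operatorname{tr}X\quad\text{subject to}\quad\|\mathcal L(X)-b\|_D\le\varepsilon,\quad X\succeq0,\quad X\ge0,\tag{4}$$
where $X\succeq0$ means positive semidefinite and $X\ge0$ is meant entrywise. For $\varepsilon=0$ this is the trace program of [7]. For complex $\rho$ we solve, in the spirit of [21, 25],
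$$\min\|X\|_{\ell_1}\quad\text{subject to}\quad\|\mathcal L(X)-b\|_D\le\varepsilon,\quad X\succeq0.\tag{5}$$
Both are semidefinite programs of polynomial size. The following condition covers both.

**Definition 3.1.** *A matrix $X\succeq0$ is a competitor of $\rho$ if $\|X\|_{\ell_1}\le\|X_0\|_{\ell_1}$, or if $\rho\ge0$ and $X\ge0$. The operator $\mathcal L$ is stable at $\rho$ with constant $B\ge1$ if every competitor satisfies*
$$\|X-X_0\|_{\ell_1}\le B\,\|\mathcal L(X-X_0)\|_D .$$

**Theorem 3.2.** *Let $\mathcal L$ be stable at $\rho$ with constant $B$.*

*(i) Every solution of (5) satisfies $\|X-X_0\|_{\ell_1}\le2B\varepsilon$. If $\rho\ge0$, so does every feasible point of (4).*

*(ii) Suppose that $|g_j^{(n)}|=1$ and $|\tilde g^{(n)}_j-g^{(n)}_j|\le1/(12B)$ for all $j,n$. Then the operator $\tilde{\mathcal L}$ built from the vectors $\tilde g^{(n)}$ is stable at $\rho$ with constant $2B$.*

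*Proof.* Since $X_0$ is feasible, the matrices in (i) are competitors, and they satisfy $\|\mathcal L(X-X_0)\|_D\le2\varepsilon$. In (ii), each product $g_j\overline{g_k}$ changes by at most $1/(4B)$. Hence $\|(\mathcal L-\tilde{\mathcal L})(H)\|_D\le\|H\|_{\ell_1}/(2B)$ for all $H$, and this term can be absorbed on the left in Definition 3.1. □

We now recall two known results. The first is the discrete restriction theorem for the parabola. Bourgain [4] proved it with a subpolynomial constant, and Guth, Maldague and Wang [12] with a power of $\log K$. Guo, Li and Yung [11] obtained every power greater than $2$.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for $K\ge2$, every $\rho\in\mathbb C^K$ is $\Gamma$-diffuse with $\Gamma=C\log^3K$.*

The second consists of the matrix Bernstein and Chernoff inequalities [30].

**Theorem 3.4.** *Let $A_i$ be finitely many independent random Hermitian $d\times d$ matrices with $\|A_i\|\le\kappa$, and let $A=\sum A_i$.*

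*(i) If $\mathbb EA_i=0$ and $\sigma^2=\|\sum\mathbb EA_i^2\|$, then*
$$\mathbb P(\|A\|\ge t)\le2d\exp\Big(\frac{-t^2}{2\sigma^2+2\kappa t/3}\Big),\qquad\mathbb E\|A\|\le\sigma\sqrt{2\log2d}+\frac\kappa3\log2d.$$

*(ii) If $A_i\succeq0$ and $\mathbb EA\succeq\mu I$, then $A\succeq\frac\mu2I$ with probability at least $1-d\exp(-\mu/(8\kappa))$.*

## 4. Main result

We first construct the array. Given $\Gamma\ge1$ and a large constant $C_0=C_0(\gamma)$, set
$$Q=\lceil C_0M\log K\rceil,\qquad\nu=\lceil2000\log K\rceil,\qquad m=\lceil C_0\Gamma^{84}Q\log Q\rceil .$$
Receiver $0$ is at $(0,0)$. The other $N=\nu m$ receivers form $\nu$ independent groups. For each group we draw a prime $q$ uniformly among the primes in $(Q,2Q]$, and an independent uniform shift $(\alpha,\beta)\in\mathbb T^2$. The group has $m$ receivers at
$$(\alpha+s/q,\ \beta+t/q),\tag{6}$$
where the $m$ pairs $(s,t)$ are independent and uniform in $\mathbb Z_q^2$.

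Define the *folding map* $\Phi:\mathbb C^K\to\mathbb C^q$ of the group, and the vectors $v(s,t)\in\mathbb C^q$, by
$$(\Phi\rho)_r=\sum_{j\equiv r\ (\mathrm{mod}\ q)}e(\alpha j^2+\beta j)\rho_j,\qquad v_r(s,t)=e\Big(-\frac{sr^2+tr}q\Big).$$
The number $e((sj^2+tj)/q)$ depends only on $j$ modulo $q$. Hence the field at the receiver (6) is $v^*\Phi\rho$, and the corresponding entry of $\mathcal L(H)$ is
$$v^*(\Phi H\Phi^*)\,v .\tag{7}$$

In the next three lemmas $v$ is either of two random vectors in $\mathbb C^d$. The first is $v(s,t)$ with $(s,t)$ uniform and $d=q$ a fixed odd prime. The second is $\overline{g(\alpha,\beta)}$ with $(\alpha,\beta)$ uniform and $d=K$. Expectations and $L^p$ norms refer to the law of $v$. For a Hermitian matrix $W$ and a real function $\varphi$ of $v$, put
$$f_W=v^*Wv,\qquad\mathcal M(\varphi)=\mathbb E[\varphi\,vv^*],$$
so that $\langle\mathcal M(\varphi),W\rangle=\mathbb E[\varphi f_W]$. We begin with products of four Green's functions.

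**Lemma 4.1.** *We have $\mathbb E\,vv^*=I$ and*
$$\mathbb E[f_Wf_{W'}]=\operatorname{tr}W\operatorname{tr}W'+\langle W^\circ,W'^\circ\rangle .$$
*Consequently, for $w\in\mathbb C^d$,*
$$\|v^*w\|_{L^4}^4\le2\|w\|_{\ell_2}^4,\qquad\|\mathcal M(\varphi)\|\le\sqrt2\,\|\varphi\|_{L^2},\qquad\mathcal M(f_W-\operatorname{tr}W)=W^\circ.\tag{8}$$

*Proof.* The entry $W_{rr'}$ multiplies the character with frequency $(r^2-r'^2,\,r-r')$. For $r\ne r'$ this frequency is nonzero and determines $(r,r')$, both over $\mathbb Z$ and modulo an odd prime. Orthogonality of characters gives the first two claims.

Taking $W=W'=ww^*$ gives the $L^4$ bound. The Cauchy–Schwarz inequality applied to $w^*\mathcal M(\varphi)w=\mathbb E[\varphi|v^*w|^2]$ gives the operator bound. The last identity follows by pairing both sides with an arbitrary $W'$. □

Call a unit vector $\xi\in\mathbb C^d$ *regular* if
$$\max_r|\xi_r|^2\le\frac{1-\gamma}2\qquad\text{and}\qquad\|v^*\xi\|_{L^6}\le3\Gamma .$$
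Let $\Pi=I-\xi\xi^*$ and
$$T=\{\xi w^*+w\xi^*:w\in\mathbb C^d\},\qquad\mathcal C(\xi)=\{W\text{ Hermitian}:\Pi W\Pi\succeq0\}.$$
The orthogonal projection onto $T$ is $P_TW=W-\Pi W\Pi$, and
$$\|P_TW\|_F^2=2\|W\xi\|_{\ell_2}^2-(\xi^*W\xi)^2\le2\|W\xi\|_{\ell_2}^2.\tag{9}$$
Every $Z\in T$ equals $\xi w^*+w\xi^*$ with $w=Z\xi-\frac12(\xi^*Z\xi)\xi$. Thus
$$|f_Z|\le2|v^*\xi|\,|v^*w|,\qquad\|w\|_{\ell_2}\le\|Z\|_F.\tag{10}$$

**Lemma 4.2.** *Let $\xi$ be regular and let $Z\in T$.*

**R1** *We have $\|Z^\circ\|_F^2\ge\gamma\|Z\|_F^2$ and $\|f_Z\|_{L^1}\ge c\,\Gamma^{-6}\|Z\|_F$.*

**R2** *For $0<\delta\le1$ there is a real function $\varphi$ with*
$$\|\varphi\|_{L^\infty}\le C\Gamma^6\delta^{-5}\|Z\|_F,\qquad\|\mathcal M(\varphi)-Z^\circ\|\le\delta\|Z\|_F .$$

**R3** *There is $Z_0\in T$ with $\|Z_0\|_F\le2/\gamma$ such that $V=I-Z_0^\circ$ satisfies $V\xi=0$ and $V\succeq\Pi$.*

*Proof.* We may assume that $\|Z\|_F=1$. Since $\frac16+\frac14=\frac5{12}$, Hölder's inequality with (8) and (10) gives
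$$\|f_Z\|_{L^{12/5}}\le C\Gamma.\tag{11}$$
No sixth moment is needed for $w$.

**R1** Let $D=Z-Z^\circ$. By (9), $\|P_TD\|_F^2\le(1-\gamma)\|D\|_F^2$. Hence
$$\|D\|_F^2=\langle Z,P_TD\rangle\le\sqrt{1-\gamma}\,\|D\|_F,$$
which gives the first claim. Lemma 4.1 then shows that $\|f_Z\|_{L^2}^2\ge\gamma$. The second claim follows from (11) and the interpolation inequality $\|f\|_{L^2}^7\le\|f\|_{L^1}\|f\|_{L^{12/5}}^6$.

**R2** Let $\varphi_0=f_Z-\operatorname{tr}Z$. Then $\mathcal M(\varphi_0)=Z^\circ$, and $\|\varphi_0\|_{L^{12/5}}\le C\Gamma$ because $|\operatorname{tr}Z|\le\sqrt2$. Put $\varphi=\varphi_0\mathbf 1_{\{|\varphi_0|\le\tau\}}$. Then
$$\|\varphi-\varphi_0\|_{L^2}^2\le\tau^{-2/5}(C\Gamma)^{12/5}.$$
Take $\tau$ to be a large multiple of $\Gamma^6\delta^{-5}$ and use (8).

**R3** We use the construction of [28]. Put
$$p_r=|\xi_r|^2,\qquad\sigma=\sum_r\frac{p_r^2}{1-2p_r},\qquad\kappa=\frac{1+2\sigma}{1+\sigma},\qquad\mu_r=\frac{1-\kappa p_r}{1-2p_r}.$$
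Since $1\le\kappa<2$, we have $1\le\mu_r\le1/\gamma$. Since $\sum_rp_r/(1-2p_r)=1+2\sigma$, we also have $\sum_rp_r\mu_r=1+2\sigma-\kappa\sigma=\kappa$.

Let $\Lambda=\operatorname{diag}(\mu_r)$, $V=\Pi\Lambda\Pi$ and $Z_0=P_T\Lambda=\Lambda-V$. Then $V\xi=0$, $V\succeq\Pi$, and
$$V_{rr}=(1-2p_r)\mu_r+\kappa p_r=1.$$
Therefore $V=I+V^\circ=I-Z_0^\circ$. The bound on $Z_0$ follows from (9). □

These estimates control every matrix in the cone by its intensities.

**Lemma 4.3.** *Let $v_1,\dots,v_m$ be independent copies of $v$, with $m\ge C\Gamma^{84}d\log d$. With probability at least $0.99$, for all regular $\xi$ and all $W\in\mathcal C(\xi)$,*
$$\|W\|_*\le C\Gamma^{42}\,\frac1m\sum_{i=1}^m|v_i^*Wv_i|.\tag{12}$$

*Proof.* Write $W=Z+Y$ with $Z\in T$ and $Y=\Pi W\Pi\succeq0$. Then $\|f_Y\|_{L^1}=\operatorname{tr}Y$. By R1 there is $C_1\ge1$ such that
$$\|W\|_*\le\sqrt2\|Z\|_F+\operatorname{tr}Y\le C_1\Gamma^6\big(\|f_W\|_{L^1}+\operatorname{tr}Y\big).\tag{13}$$
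By R3, $\langle V,Z\rangle=0$ and $\langle V,Y\rangle\ge\operatorname{tr}Y$. We apply R2 to $Z_0$ and use $\operatorname{tr}W=\mathbb Ef_W$ to get
$$\operatorname{tr}Y\le\operatorname{tr}W-\langle Z_0^\circ,W\rangle\le C\Gamma^6\delta^{-5}\|f_W\|_{L^1}+\frac{2\delta}\gamma\|W\|_* .$$
Choose $\delta=\gamma/(4C_1\Gamma^6)$ and insert this in (13). The result is
$$\|W\|_*\le C_2\Gamma^{42}\|f_W\|_{L^1}.\tag{14}$$

It remains to replace the expectation by the sample mean. Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [20, Lemma 6.3 and Theorem 4.12] each cost a factor $2$. With the duality of the nuclear and operator norms they give
$$\mathbb E\sup_{\|W\|_*\le1}\Big|\frac1m\sum_i|v_i^*Wv_i|-\|f_W\|_{L^1}\Big|\le\frac4m\,\mathbb E\Big\|\sum_i\epsilon_iv_iv_i^*\Big\|\le C\sqrt{\frac{d\log d}m}.$$
The last step is Theorem 3.4(i), with $\|vv^*\|=d$ and $\mathbb E(vv^*)^2=dI$. By Markov's inequality, the supremum is at most $1/(2C_2\Gamma^{42})$ with probability at least $0.99$. This event does not depend on $\xi$, and on it (14) implies (12). □

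This already covers scenes that are not sparse, with unstructured receivers.

**Corollary 4.4.** *In the Fresnel model, take $N\ge CK\log^{253}K$ independent receivers, uniform in $\mathbb T^2$. With probability at least $0.99$, for all balanced $\rho\in\mathbb C^K$ and all $X\succeq0$,*
$$\|X-\rho\rho^*\|_*\le C\log^{126}K\cdot\frac1N\sum_{n=1}^N|\mathcal L(X-\rho\rho^*)_n| .$$

*Proof.* By Theorem 3.3, $\xi=\rho/\|\rho\|_{\ell_2}$ is regular with $\Gamma=C\log^3K$. Moreover $X-\rho\rho^*\in\mathcal C(\xi)$. Apply Lemma 4.3 with $d=K$. □

To replace $K$ by $M$ we show that folding preserves regularity. In a given group, call an index $j\in\{0,\dots,K-1\}$ *shadowed* if $j\equiv k\pmod q$ for some $k\in S\setminus\{j\}$.

**Lemma 4.5.** *Let $\rho$ be balanced and $\Gamma$-diffuse, with $|S|\le M$. If $C_0$ is large enough, each index is shadowed with probability at most $\gamma/400$. With probability at least $0.97$, the vector $\Phi\rho$ is nonzero and $\Phi\rho/\|\Phi\rho\|_{\ell_2}$ is regular.*

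*Proof.* A nonzero difference $j-k$ has at most $\log K/\log Q$ prime factors larger than $Q$. By Chebyshev's estimate there are at least $cQ/\log Q$ primes in $(Q,2Q]$. An index is therefore shadowed with probability at most $CM\log K/Q\le\gamma/400$.

Normalize $\|\rho\|_{\ell_2}=1$, and let $\rho'$ be the restriction of $\rho$ to the shadowed indices. It depends only on $q$. Averaging first over $\beta$, we get
$$\mathbb E\|\Phi\rho'\|_{\ell_2}^2=\mathbb E\|\rho'\|_{\ell_2}^2\le\gamma/400 .$$
With probability at least $0.98$, both squared norms are at most $\gamma/4$. The vectors $\Phi\rho'$ and $\Phi(\rho-\rho')$ have disjoint supports. The nonzero entries of the latter have the same moduli as those of $\rho-\rho'$. Hence
$$\|\Phi\rho\|_{\ell_2}^2\ge1-\frac\gamma4,\qquad\max_r|(\Phi\rho)_r|^2\le\max\Big(\frac12-\gamma,\frac\gamma4\Big)\le\frac{1-\gamma}2\Big(1-\frac\gamma4\Big).$$
This gives the first regularity condition.

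For the second, note that each point (6) is uniform in $\mathbb T^2$. Thus, for every $q$,
$$\mathbb E_{\alpha,\beta}\,\frac1{q^2}\sum_{s,t}|v(s,t)^*\Phi\rho|^6=\|u_\rho\|_{L^6(\mathbb T^2)}^6\le\Gamma^6 .$$
So $\|v^*\Phi\rho\|_{L^6}\le100^{1/6}\Gamma$ with probability at least $0.99$. Since $100^{1/6}(8/7)^{1/2}<3$, the lemma follows. □

We can now prove the *main result*.

**Theorem 4.6.** *Consider the Fresnel model with the random array above, for which*
$$N\le C\,\Gamma^{84}M\log^3K .$$
*Let $\rho\in\mathbb C^K$ be a fixed balanced, $\Gamma$-diffuse vector with at most $M$ nonzero entries. With probability at least $1-K^{-10}$, the operator $\mathcal L$ is stable at $\rho$ with constant $C\Gamma^{42}M$. On this event, for every noise level $\varepsilon\ge0$, every solution of (5) satisfies*
$$\|X-\rho\rho^*\|_{\ell_1}\le C\,\Gamma^{42}M\varepsilon.\tag{15}$$
*If $\rho\ge0$, the same holds for (4). For $\varepsilon=0$ the unique solution is $\rho\rho^*$.*

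*With $\Gamma=C\log^3K$ the diffuseness assumption is automatic. Thus $CM\log^{255}K$ receivers suffice for each balanced scene with at most $M$ scatterers.*

*Proof.* Call a group *good* if its normalized folded scene $\xi$ is regular and (12) holds for its receivers. By Lemmas 4.3 and 4.5 this has probability at least $0.96$. By Hoeffding's inequality, outside an event of probability
$$\exp(-2(0.06)^2\nu)+K\exp(-2(0.09)^2\nu)\le K^{-10},$$
at least $0.9\nu$ groups are good and each index is shadowed in at most $0.1\nu$ groups. We assume this from now on.

Let $X$ be a competitor and $H=X-X_0$. Let $H_{\rm in}$ be the restriction of $H$ to $S\times S$, and let $H_{\rm out}=H-H_{\rm in}$. In a good group the matrix
$$W=\Phi H\Phi^*=\Phi X\Phi^*-(\Phi\rho)(\Phi\rho)^*$$
belongs to $\mathcal C(\xi)$. By (7) and (12), the sum of the moduli of any $M^2$ or fewer of its entries is at most
$$M\|W\|_F\le C\Gamma^{42}\frac Mm\sum_{n\in\text{group}}|\mathcal L(H)_n|.\tag{16}$$

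Say that a group *isolates* $(j,k)\in S\times S$ if it is good and neither $j$ nor $k$ is shadowed. Each such pair is isolated by at least $0.7\nu$ groups. The entry of $W$ at the residues of $(j,k)$ is a sum of unimodular multiples of the $H_{j'k'}$ with $(j',k')\equiv(j,k)$ modulo $q$. If $(j,k)$ is isolated, it is the only one of these pairs in $S\times S$. Therefore
$$|H_{jk}|\le|W_{j\bmod q,\;k\bmod q}|+\sum_{\substack{(j',k')\notin S\times S\\(j',k')\equiv(j,k)}}|H_{j'k'}| .$$

We sum this over all groups and the pairs that they isolate. Within one group, distinct isolated pairs have distinct residues. Each entry of $W$, and each pair $(j',k')\notin S\times S$, thus occurs at most once per group. Such a pair has an index outside $S$, and it occurs only if that index is shadowed. It therefore occurs in at most $0.1\nu$ groups. Using (16) and dividing by $\nu$, we obtain
$$0.7\,\|H_{\rm in}\|_{\ell_1}\le0.1\,\|H_{\rm out}\|_{\ell_1}+C\Gamma^{42}M\|\mathcal L(H)\|_D .$$

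In the other direction, the triangle inequality gives
$$\|H_{\rm out}\|_{\ell_1}\le\|H_{\rm in}\|_{\ell_1}+\|X\|_{\ell_1}-\|X_0\|_{\ell_1}.$$
For a competitor of the first kind, the last difference is not positive. If $\rho\ge0$ and $X\ge0$, it equals $\sum_{j,k}H_{jk}=\mathcal L(H)_0$, which is at most $M\|\mathcal L(H)\|_D$. Combining the two inequalities proves stability. Theorems 3.2 and 3.3 give the remaining claims. □

A scene has at least $M$ free parameters, so the number of receivers is optimal up to logarithms. So is the factor $M$ in (15). For $M$ equal scatterers, replacing $X_0$ by $(1+t)X_0$ moves it by $tM\|\rho\|_{\ell_2}^2$, while the data move by $2t\|\rho\|_{\ell_2}^2$ on average.

Typical scenes need fewer logarithms. If the reflectivities have fixed moduli and independent uniform phases, then $\mathbb E\|u_\rho\|_{L^6}^6\le6\|\rho\|_{\ell_2}^6$. The scene is then $\Gamma$-diffuse with probability at least $1-6\Gamma^{-6}$, and for fixed $\Gamma$ we have $N=O(M\log^3K)$.

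For exact data, a few complete Fresnel patterns are enough.

**Theorem 4.7.** *In each group, draw $\lceil C_0\Gamma^{12}\log^2Q\rceil$ independent uniform values of $s$, and use the receivers (6) for all $t\in\mathbb Z_q$. Apart from receiver $0$, the array then consists of at most $C\Gamma^{12}\log^3K$ uniform linear arrays, each with at most $CM\log K$ receivers. In the Fresnel model, let $\rho$ be as in Theorem 4.6 and let $\varepsilon=0$. With probability at least $1-K^{-10}$, the matrix $\rho\rho^*$ is the unique solution of (5), and of (4) if $\rho\ge0$.*

*Proof.* Fix $q$ and a regular $\xi$. We show that, with probability at least $0.99$, the only $W\in\mathcal C(\xi)$ for which $f_W$ vanishes on all the sampled lines is $W=0$. The proof of Theorem 4.6 then applies, with $W=0$ in every good group.

Write $\mathbb E_t$ for the average over $t$ at fixed $s$, and note that $\mathbb E_t\,vv^*=I$. We split the values of $s$ into $C\log q$ batches of size $C\Gamma^{12}\log q$.

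The first batch controls $T$. Consider on $T$ the quadratic forms
$$A_s(Z)=\mathbb E_t\big[\mathbf 1_{\{|v^*\xi|\le\tau\}}f_Z^2\big]\le4\tau^2\|Z\|_F^2 .$$
By (8), (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{\{|v^*\xi|>\tau\}}f_Z^2\big]\le C\Gamma^3\tau^{-1}\|Z\|_F^2 .$$
For $\tau$ a large multiple of $\Gamma^3$, Lemma 4.1 and R1 give $\mathbb EA_s(Z)\ge\frac\gamma2\|Z\|_F^2$. By Theorem 3.4(ii), with probability at least $0.995$ the batch average of $A_s(Z)$ is at least $\frac\gamma4\|Z\|_F^2$ for all $Z\in T$.

The other batches build a dual certificate by golfing [9]. By R1, the self-adjoint map $\mathcal GZ=P_T(Z^\circ)$ on $T$ has an inverse of norm at most $1/\gamma$. Let $\delta=\gamma^2/100$, and start from the matrix $Z_0$ of R3. Given $Z_k$, take $\varphi_k$ from R2, and let $R_k$ be the average of $\mathbb E_t[\varphi_kvv^*]$ over a fresh batch. Set
$$D_k=R_k-Z_k^\circ,\qquad Z_{k+1}=-\mathcal G^{-1}P_TD_k .$$
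Each term of the average has norm at most $\|\varphi_k\|_{L^\infty}\le C\Gamma^6\|Z_k\|_F$ and conditional mean $\mathcal M(\varphi_k)$. By R2 and Theorem 3.4(i), with probability at least $0.995$,
$$\|D_k\|\le2\delta\|Z_k\|_F\qquad\text{for }0\le k\le\ell:=\lceil\log_2(8q/\sqrt\gamma)\rceil .$$
By (9), $\|Z_{k+1}\|_F\le0.03\gamma\|Z_k\|_F$. It follows that
$$D=\sum_{k=0}^\ell R_k-Z_0^\circ=\sum_{k=1}^\ell Z_k^\circ+\sum_{k=0}^\ell D_k$$
satisfies $\|D\|\le1/2$. Its projection onto $T$ telescopes to $P_TD_\ell$, so $\|P_TD\|_F\le2^{-\ell}$.

Now suppose that $f_W$ vanishes on the sampled lines, with $W=Z+Y\in\mathcal C(\xi)$ decomposed as before. On these lines $|f_Z|=f_Y\le q\operatorname{tr}Y$, so the first batch gives $\|Z\|_F\le2q\gamma^{-1/2}\operatorname{tr}Y$. Also $\operatorname{tr}W=0$ and $\langle R_k,W\rangle=0$. Hence
$$0=\Big\langle I-\sum_{k}R_k,W\Big\rangle=\langle V-D,W\rangle\ge\tfrac12\operatorname{tr}Y-2^{-\ell}\|Z\|_F\ge\tfrac14\operatorname{tr}Y .$$
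Thus $Y=0$, and then $Z=0$. □

When $M=K$ the folding maps are injective, so the constraint $X\succeq0$ alone identifies $\rho\rho^*$. This is an analogue of the theorem on coded diffraction patterns [5], with $O(\log^{39}K)$ propagation distances in place of the masks.

## 5. The exact Green's function and planar arrays

By Theorem 3.2(ii), recovery remains exact whenever the true vectors (1) are close enough to the chirps $e(\alpha j^2+\beta j)$. For the linear mesh this follows from (3). We now show that a single planar array can also produce all these chirps, even on a three-dimensional mesh. The reason is that oblique observation makes the curvature of the wavefront anisotropic.

Let the mesh points be $h\boldsymbol j$, with $\boldsymbol j\in\{0,\dots,n-1\}^3$ and $K=n^3$. We label them by
$$J(\boldsymbol j)=j_1+nj_2+n^2j_3\in\{0,\dots,K-1\}.$$
The array is the square $\{x_3=L,\ |x_1|,|x_2|\le a/2\}$, and the source is at its center. In this section constants may also depend on the ratio $a/L$. We assume that
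$$h^2\ge K^{C_3}\lambda L\qquad\text{and}\qquad h^3\le K^{-7}\lambda L^2,\tag{17}$$
where $C_3$ is a large constant depending on $a/L$. The first inequality says that the mesh points are many Fresnel lengths apart. The second makes cubic phases negligible. The two are compatible once $L/\lambda$ exceeds a fixed power of $K$.

**Lemma 5.1.** *Assume (17), with $K$ large. For every $(\alpha,\beta)\in\mathbb T^2$ there is a point $\boldsymbol x$ of the planar array such that*
$$|\tilde g_J(\boldsymbol x)-e(\alpha J^2+\beta J)|\le CK^{-2},\qquad J=0,\dots,K-1 .$$
*Such points occupy at least the fraction $cK^{-27}$ of the array.*

*Proof.* Let $F=h^2/(\lambda L)$ and $\theta=\boldsymbol x/|\boldsymbol x|$, so that $|\boldsymbol x|=L/\theta_3$. By (17), $h/L\le K^{-7}$. Taylor expansion gives
$$\tilde g_{J(\boldsymbol j)}(\boldsymbol x)=e\big(P_{\boldsymbol x}(\boldsymbol j)+P_{\boldsymbol x_s}(\boldsymbol j)\big)+O\Big(\frac{nh}L+\frac{n^3h^3}{\lambda L^2}\Big),$$
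where
$$P_{\boldsymbol x}(\boldsymbol j)=-\frac h\lambda\,\theta\cdot\boldsymbol j+\frac{F\theta_3}2\big(|\boldsymbol j|^2-(\theta\cdot\boldsymbol j)^2\big).$$
The error is $O(K^{-6})$.

Let $\omega(\boldsymbol x)\in\mathbb R^9$ list the coefficients of $P_{\boldsymbol x}$ in the monomials of degree one and two. Let $\omega_*$ list those of $\alpha J(\boldsymbol j)^2+\beta J(\boldsymbol j)-P_{\boldsymbol x_s}(\boldsymbol j)$. On the mesh the monomials are integers of size at most $n^2\le K$. It is therefore enough that $\omega(\boldsymbol x)$ be within $\eta=K^{-3}$ of $\omega_*$ modulo $\mathbb Z^9$. We prove that $\omega$ is equidistributed at this scale.

Write $\boldsymbol x=L(\zeta,1)$, where $\zeta$ ranges over a fixed square, and fix a smooth probability density $\psi$ supported inside this square. Let $\mathcal V$ be the space of real polynomials of degree at most three in $\theta(\zeta)$, viewed as functions of $\zeta$ modulo constants. It is a finite-dimensional space of real analytic functions. Fix a norm on it. For nonzero $\Psi\in\mathcal V$,
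$$\Big|\int e(\Psi(\zeta))\psi(\zeta)\,d\zeta\Big|\le C\|\Psi\|^{-c}.\tag{18}$$
To see this, recall van der Corput's estimate [29, Chapter VIII, Proposition 5]. If a derivative of $\Psi$ of order $k\ge1$ is bounded away from zero on the support of a smooth cutoff, the integral of $e(t\Psi)$ against the cutoff is $O(t^{-1/k})$, uniformly for $\Psi$ bounded in $C^{k+1}$. By analyticity, each $\Psi$ of unit norm has a nonzero derivative of positive order at each point. That derivative stays away from zero for nearby functions and points. Compactness of the unit sphere of $\mathcal V$ and a partition of unity give (18).

For $\boldsymbol p\in\mathbb Z^9$ we have
$$\boldsymbol p\cdot\omega(\boldsymbol x)=-\frac{FL}h\,\boldsymbol p'\cdot\theta+\frac{F\theta_3}2\big(\operatorname{tr}A-\theta^TA\theta\big).$$
Here $\boldsymbol p'\in\mathbb Z^3$ holds the components of $\boldsymbol p$ for the linear monomials, and the symmetric integer matrix $A$ holds the other six. Let $0<|\boldsymbol p|\le R:=K^6$.

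If $\boldsymbol p'\ne0$, then $\|\boldsymbol p\cdot\omega\|\ge F(cK^7-CK^6)\ge F$ for large $K$.

If $\boldsymbol p'=0$, then $\|\boldsymbol p\cdot\omega\|\ge cF$, because the linear map $A\mapsto\theta_3(\operatorname{tr}A-\theta^TA\theta)\in\mathcal V$ is injective. Indeed, if this function is constant on an open part of the sphere, it is constant on the whole sphere, and it vanishes because it is odd. Then $A=(\operatorname{tr}A)I$, and taking traces gives $A=0$.

Finally, let $\chi\ge0$ be a rescaled smooth bump on $\mathbb T^9$ with integral one, supported within $\eta$ of $\omega_*$. It satisfies $\chi\le C\eta^{-9}$ and $|\widehat\chi(\boldsymbol p)|\le C(1+\eta|\boldsymbol p|)^{-20}$. Expanding $\chi$ in a Fourier series and using (18), we find
$$\int\chi(\omega)\,\psi\,d\zeta\ge1-CR^9F^{-c}-C\eta^{-20}R^{-11}\ge\frac12$$
if $C_3$ and $K$ are large. The set where $\chi(\omega)>0$ therefore has measure at least $c\eta^9$. □

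**Theorem 5.2.** *Let the data and the operator $\mathcal L$ be given by the exact vectors (1). Consider either of the following configurations.*

*(a) The mesh is linear with $h\ge K^3\lambda$, the source has $L\ge h^2/(4\lambda)$, and the receivers lie in the region (2).*

*(b) The mesh is three-dimensional and satisfies (17), and the receivers lie on the planar array.*

*Let $K$ be large, depending on $\gamma$ and, in case (b), on $a/L$. There is a random set of at most $CM\log^{255}K$ receivers, whose law does not depend on the scene, with the following property. For each balanced $\rho$ with at most $M$ nonzero entries, with probability at least $1-K^{-10}$, every solution of (5) satisfies*
$$\|X-\rho\rho^*\|_{\ell_1}\le CM(\log K)^{126}\,\varepsilon .$$
*If $\rho\ge0$, the same holds for (4). In particular, recovery from noiseless intensities is exact up to a global phase.*

*Proof.* Draw the points of $\mathbb T^2$ as in Theorem 4.6, with $\Gamma=C\log^3K$. With the stated probability, the Fresnel operator is stable at $\rho$ with constant $B=CM\log^{126}K$. Realize each point, including $(0,0)$, by a physical receiver, using (3) in case (a) and Lemma 5.1 in case (b). The entries of the measurement vectors change by at most $CK^{-2}$, which is less than $1/(12B)$ for large $K$. Apply part (ii) and then part (i) of Theorem 3.2. □

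By the last claim of Lemma 5.1, the receivers in case (b) can be found by testing a polynomial expected number of random points of the array.

## 6. Conclusion

For balanced scenes on a sufficiently coarse mesh, in the regimes of §2 and §5, one illumination and a nearly linear number of suitably placed receivers give exact and robust imaging by a lifted convex program. Free propagation folds the scene into a space of dimension about $M\log K$. Positive semidefiniteness restores the phases in that space. Nonnegativity, or the $\ell_1$ norm, then undoes the folding.

Several questions remain. The sparse guarantees hold for each fixed scene, and we do not know whether one array of this size serves all sparse balanced scenes at once. The folding uses the arithmetic of the mesh, so the proof does not cover scatterers at arbitrary positions. Condition (17) keeps the three-dimensional mesh far above the resolution limit of the planar array. We have not optimized the exponents or tested the arrays numerically, so their performance at practical sizes is still to be determined.
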